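\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\rset{\mathbb{R}}
\newcommand\zset{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\cW{\mathcal{W}}
\DeclareMathOperator{\ave}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Obstructions to averaging measures beyond the line]
{Lipschitz Barycenters and a Law of Large Numbers for Measures:\\
Sharp Obstructions beyond the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a \emph{mean} any rule $\beta$ that assigns a probability measure on $\rset^d$ to $n$ such measures and satisfies $\beta(\mu,\dots,\mu)=\mu$.
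For $d=1$, the average of quantile functions is a mean which is $1/n$-Lipschitz in each argument for every Wasserstein distance $W_p$.
We prove that if $d\ge3$ and $1<p<\infty$, or if $d=2$ and $1<p<2$, then the Lipschitz constants of every mean satisfy $L_1^p+\dots+L_n^p\ge1$.
Mixtures attain equality.
In particular, these Wasserstein spaces are not Lipschitz retracts of convex subsets of normed spaces.
For $d\ge3$ and $1<p<\infty$ we also show that no mean reduces the dispersion of every distribution by a fixed factor, and that pairs of measures cannot be joined by paths that depend on their endpoints in a Lipschitz way and have speed at most a constant times the distance.
The plane with $p\ge2$ remains open.
\end{abstract}

\maketitle

\section{Introduction}

The classical proofs of the law of large numbers use very little about the arithmetic mean.
When one of $n$ observations is displaced, the mean moves by $1/n$ of the displacement; when the observations are independent, their variance is divided by~$n$.
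Fr\'echet's definition of a mean by minimization makes sense in any metric space, but it does not guarantee either property.

For probability measures on the real line both properties survive.
Agueh and Carlier \cite{AC} showed that the Fr\'echet mean for the Wasserstein distance $W_2$ is obtained there by averaging quantile functions.
Kroshnin and Sobolevski \cite{KS} extended the quantile description to all strictly convex translation-invariant costs.
From it they deduced a law of large numbers, and the continuity of the barycenter in the measures and in the weights.
They pointed out that their method depends on the geometry of the line.
In higher dimension the Fr\'echet barycenter is still consistent \cite{LL,K}, but it can be nonunique and discontinuous \cite{CDM}.

This leaves open whether the defect lies in Fr\'echet's definition or in the space.
Could some other average of measures on $\rset^d$ behave as the quantile average does on~$\rset$?
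To admit as many candidates as possible, we call a \emph{mean} any map $\beta$ of $n$ measures with $\beta(\mu,\dots,\mu)=\mu$.
We do not ask it to minimize anything, even approximately.
Every selection of Fr\'echet barycenters is a mean, and so is the average of optimal maps from a reference measure used in \cite{MDC}.

Let $L_i$ be the Lipschitz constant of $\beta$ in its $i$th argument with respect to~$W_p$.
The triangle inequality gives $\sum_iL_i\ge1$, and on the line the quantile average has $L_i=1/n$.
In any dimension there is also the mixture $\frac1n\sum_i\mu_i$, which ignores the geometry and has $L_i=n^{-1/p}$.
Our main result says that it cannot be improved:
\emph{if $d\ge3$ and $1<p<\infty$, or if $d=2$ and $1<p<2$, then every mean satisfies}
\begin{equation}\label{eq:main}
L_1^p+\dots+L_n^p\ge1
\end{equation}
(Theorems~\ref{thm:space} and~\ref{thm:plane}).
Weighted mixtures realize every case of equality, so this describes all possible Lipschitz constants.
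We prove the inequality for radial convex costs that are flat at the origin and satisfy a doubling condition; in the plane the doubling exponent must be less than~$2$.

Thus, \emph{for $1<p<2$, the line is the only Euclidean space whose Wasserstein space is a Lipschitz retract of a convex set} (Corollary~\ref{cor}).
For $d\ge2$ and $n\ge2$, no rule has the constants $1/n$ for all $p$ at once, as the quantile average does.

For $d\ge3$ and $1<p<\infty$ we obtain two further results.
The first concerns the law of large numbers: \emph{for every mean, every sample size and every $\kappa<1$, there is a distribution whose dispersion $\ave W_p^p(\mu,\mu')$ is not reduced by the factor $\kappa$ under averaging} (Theorem~\ref{thm:lln}).
No continuity is assumed here.
The second concerns the weights: \emph{there is no interpolation between pairs of measures that is Lipschitz in the endpoints and has speed at most a constant times their distance} (Theorem~\ref{thm:interp}).

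The idea behind \eqref{eq:main} is as follows.
Let the arguments of $\beta$ be carried by a finite set $A$, and let them drift in some direction, one after another.
The mean has to follow them.
Moving a small amount of mass from one point of $A$ to another has a cost linear in that amount, which is what a mixture pays.
To pay less, the mean must already have mass lying between the points of~$A$.
It can afford only a limited supply of such mass, because it stays close to its arguments.
We construct families with so many directions of drift that the supply cannot serve them all.

These results should be compared with two lines of work.
The first seeks stability of the Fr\'echet barycenter under hypotheses on the measures.
Carlier, Delalande and M\'erigot \cite{CDM} record the Lipschitz bound on the line and prove H\"older bounds in $\rset^d$ under regularity assumptions.
Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} obtain parametric rates when geodesics can be extended.
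The counterexamples in \cite{CDM} concern the Fr\'echet barycenter itself and do not exclude other averages.

The second line of work is metric geometry, where Lipschitz barycenter maps are a standard tool in extension problems \cite{MN13,Ba}.
The closest result to ours is the theorem of Andoni, Naor and Neiman \cite{ANN} that, for $1<p<\infty$, the $1/p$-th power of every finite metric embeds almost isometrically into the $p$-Wasserstein space over~$\rset^3$.
Together with the theorem of Eskenazis, Mendel and Naor \cite{EMN}, this excludes barycenter maps that satisfy a variance inequality.
An embedding theorem alone cannot give \eqref{eq:main}, since every finite metric space also embeds into $\ell_\infty$, where the arithmetic mean has $L_i=1/n$.
One has to control the mean after it leaves the embedded set.
Our three-dimensional construction adapts the chains of atoms used in \cite{ANN}.
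The planar construction is different, and it does not rely on a universality theorem.
It does not reach $p\ge2$, and we do not know whether \eqref{eq:main} holds in the plane for these exponents.

Section~\ref{sec:basic} fixes the notation and states an inequality for test functions, whose proof is in the Appendix.
Section~\ref{sec:crit} reduces \eqref{eq:main} to the construction of certain families of measures.
These are built in Section~\ref{sec:space} for $d\ge3$ and in Section~\ref{sec:plane} for the plane.
Sections~\ref{sec:lln} and~\ref{sec:interp} treat the law of large numbers and the dependence on the weights.

\section{Basic facts on mass transportation and means}\label{sec:basic}

Let $\Omega$ be either $\rset^d$ or a closed ball in $\rset^d$.
The cost function is $G(|x-y|)$, where $G\colon[0,\infty)\to[0,\infty)$ is convex, vanishes only at $0$, and satisfies
\begin{equation}\label{eq:G}
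G(t)=o(t)\quad(t\to0),\qquad G(st)\le Ks^qG(t)\quad(s\ge1,\ t\ge0)
\end{equation}
for some $K\ge1$ and $q>1$.
Put $q'=q/(q-1)$.
Note that $G$ is continuous and increasing, and that $G(t)/t$ is nondecreasing.

For measures of equal finite mass, let
\[
J(\mu,\nu)=\inf\int G(|x-y|)\,d\gamma(x,y),
\]
the infimum being over all $\gamma$ with marginals $\mu$ and~$\nu$.
Let $\cP$ be the set of probability measures on $\Omega$ with $\int G(|x|)\,d\mu<\infty$.
The main example is $G(t)=t^p$ with $1<p<\infty$.
Then $q=p$ and $J=W_p^p$, and we write $\cP_p$ for~$\cP$.

\begin{definition}
A \emph{mean} is a map $\beta\colon\cP^n\to\cP$ such that $\beta(\mu,\dots,\mu)=\mu$ for all~$\mu$.
It \emph{has constants} $\lambda_1,\dots,\lambda_n\in[0,\infty)$ if
\[
J\bigl(\beta(\dots,\mu_i,\dots),\beta(\dots,\mu_i',\dots)\bigr)\le\lambda_iJ(\mu_i,\mu_i')
\]
whenever the $i$th argument is changed and the others are kept fixed.
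\end{definition}

On $\cP_p$ this means that $\beta$ is $L_i$-Lipschitz in the $i$th argument, with $\lambda_i=L_i^p$.
Take weights $w_i\ge0$ with sum~$1$.
The mixture $\sum_iw_i\mu_i$ has constants $\lambda_i=w_i$, because the mass contributed by the other arguments can be left in place.
For $d=1$ one has $W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_{L^p(0,1)}$.
Hence the measure with quantile function $\sum_iw_iF_{\mu_i}^{-1}$ is a mean with $\lambda_i=w_i^p$.

Multiplying two measures by a number multiplies $J$ by that number.
We may therefore work with measures of any common finite mass, applying $\beta$ after normalization and then restoring the mass.

\begin{lemma}\label{lem:basic}
\textup{(1)} For measures of equal mass, $J(\mu,\nu)\le2^qK\bigl(J(\mu,\pi)+J(\pi,\nu)\bigr)$.

\textup{(2)} Let $\mu,\nu$ be measures on a finite set $A$, and let $f\ge0$ be a function on $A\times A$ such that, for every $a\in A$,
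\[
\nu(a)-\mu(a)=\sum_{a'}\bigl(f(a',a)-f(a,a')\bigr),\qquad\sum_{a'}f(a,a')\le\mu(a).
\]
Then $J(\mu,\nu)\le\sum_{a,a'}f(a,a')\,G(|a-a'|)$.
\end{lemma}

\begin{proof}
For (1), glue two plans along $\pi$ and use $G(s+t)\le2^qK\max\{G(s),G(t)\}$.
For (2), move the mass $f(a,a')$ from $a$ to $a'$ and leave the rest of $\mu$ in place.
\end{proof}

We call $f$ in (2) a \emph{flow}.
Since $G(t)=o(t)$, a flow along a chain of closely spaced atoms is cheap.

Lower bounds for $J$ will come from test functions.
For a finite set $A\subset\rset^d$ and $\varphi\colon A\to\rset$, put
\[
r(x)=\dist(x,A),\qquad
\theta_\varphi(x)=\max_{a\ne a'\in A}\frac{|\varphi(a)-\varphi(a')|}{G(|x-a|+|x-a'|)}\qquad(x\in\rset^d).
\]
If $\mu$ is carried by $A$, then
\begin{equation}\label{eq:supply}
\int G(r)\,d\nu\le J(\nu,\mu).
\end{equation}
The next lemma says that a measure can change the integral of a test function cheaply only by using mass that lies off $A$ at places where $\theta_\varphi$ is large.

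\begin{lemma}\label{lem:test}
If $\theta_\varphi\le1$ everywhere, then $\varphi$ has a bounded Borel extension $\bar\varphi$ to $\rset^d$ such that, for all measures $\nu,\nu'$ of equal finite mass,
\begin{equation}\label{eq:test}
\Bigl|\int\bar\varphi\,d\nu'-\int\bar\varphi\,d\nu\Bigr|
\le CJ(\nu,\nu')+C\int\theta_\varphi^{q'}\,G(r)\,d\nu .
\end{equation}
The constant $C$ depends only on $d$, $q$ and $K$.
\end{lemma}

\section{A lower bound for the constants of a mean}\label{sec:crit}

Let $\Lambda$ be a finite set, whose elements will index the directions of drift.
Denote by $e_l$, $l\in\Lambda$, the coordinate vectors of $\zset^\Lambda$.

\begin{definition}\label{def:real}
Positive numbers $(c_l)_{l\in\Lambda}$ and $D$ are \emph{realized with constant $C_0\ge1$} if the following holds for every integer $Z\ge2$.
There are a finite set $A\subset\Omega$, measures $\mu_x$ of equal mass on $A$ indexed by $x\in\{0,\dots,Z\}^\Lambda$, and functions $\varphi_l\colon A\to\rset$, such that:
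\begin{itemize}
\item[(a)] $J(\mu_x,\mu_{x+e_l})\le C_0c_l$ whenever both measures are defined;
\item[(b)] $\int\varphi_l\,d(\mu_{x+e_l}-\mu_x)=c_l$ for the same $x$ and $l$;
\item[(c)] $\sum_l\theta_{\varphi_l}^{q'}\le C_0$ on $\rset^d$;
\item[(d)] $\ave J(\mu_{z+\xi},\mu_{z+\xi'})\le D$ for all $z\in\{0,\dots,Z-1\}^\Lambda$, where $\xi$ and $\xi'$ are independent and uniform on $\{0,1\}^\Lambda$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:crit}
Suppose that, with one and the same $C_0$, one can realize numbers for which $D/\sum_lc_l$ is arbitrarily small.
Then the constants of every mean on $\cP$ satisfy $\sum_i\lambda_i\ge1$.
\end{lemma}

\begin{proof}
We first prove a positive lower bound that does not depend on~$n$.
Below, $C$ depends only on $d,q,K,C_0$, while $C_\beta$ may also depend on $n$ and the~$\lambda_i$.
Both may change from line to line.

Replace $\mu_2,\dots,\mu_n$ by $\mu_1$ one at a time and use Lemma~\ref{lem:basic}(1).
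This gives
\begin{equation}\label{eq:near}
J\bigl(\beta(\mu_1,\dots,\mu_n),\mu_1\bigr)\le C_\beta\sum_iJ(\mu_i,\mu_1).
\end{equation}
Take a family as in Definition~\ref{def:real}.
Let $z$ be uniform on $\{0,\dots,Z-1\}^\Lambda$.
Let $\xi$ be an independent $n\times\Lambda$ matrix of independent fair bits, with rows $\xi^1,\dots,\xi^n$, and put
\[
\nu=\beta(\mu_{z+\xi^1},\dots,\mu_{z+\xi^n}).
\]
By \eqref{eq:near} and (d),
\begin{equation}\label{eq:spread}
\ave\bigl[J(\nu,\mu_{z+\xi^1})\bigm|z\bigr]\le C_\beta D .
\end{equation}
By (c), Lemma~\ref{lem:test} applies to $\varphi_l/C_0$, so \eqref{eq:test} holds for $\varphi_l$ with a larger~$C$.
For a measure $\pi$ write
\[
\Phi_l(\pi)=\int\bar\varphi_l\,d\pi,\qquad m_l(\pi)=\int\theta_{\varphi_l}^{q'}G(r)\,d\pi .
\]
Then (c), \eqref{eq:supply} and \eqref{eq:spread} give
\begin{equation}\label{eq:budget}
\sum_l\ave m_l(\nu)\le C_\beta D .
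\end{equation}

For $0\le i\le n$, let $\nu_{l,i}$ be defined like $\nu$, but with the $l$th column of $\xi$ replaced by $i$ ones followed by $n-i$ zeros.
The arguments of $\nu_{l,i-1}$ and $\nu_{l,i}$ differ only in position $i$, so (a) gives $J(\nu_{l,i-1},\nu_{l,i})\le\lambda_iC_0c_l$.
Each pattern of the $l$th column has probability $2^{-n}$, so $\sum_i\ave m_l(\nu_{l,i})\le2^n\ave m_l(\nu)$.
Applying \eqref{eq:test} to the $n$ steps, we get
\begin{equation}\label{eq:upper}
\ave\bigl[\Phi_l(\nu_{l,n})-\Phi_l(\nu_{l,0})\bigr]\le Cc_l\sum_i\lambda_i+C\,2^n\ave m_l(\nu).
\end{equation}

We now bound the left-hand side from below.
Fix $\xi$ and all coordinates of $z$ except~$z_l$.
The measure $\nu_{l,n}$ at $z_l$ equals the measure $\nu_{l,0}$ at $z_l+1$.
Hence the average over $z_l$ telescopes to
\[
\frac1Z\Bigl(\Phi_l(\nu_{l,n})\big|_{z_l=Z-1}-\Phi_l(\nu_{l,0})\big|_{z_l=0}\Bigr).
\]
Compare each of these two measures with its own first argument.
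That argument is carried by $A$, so the last term of \eqref{eq:test} vanishes when we take it as the initial measure.
By \eqref{eq:spread}, the expected error in each comparison is at most $2^nC_\beta D$.
The indices of the two first arguments differ by $Ze_l$, so by (b) their values of $\Phi_l$ differ by~$Zc_l$.
Therefore
\begin{equation}\label{eq:lower}
\ave\bigl[\Phi_l(\nu_{l,n})-\Phi_l(\nu_{l,0})\bigr]\ge c_l-C_\beta D/Z .
\end{equation}
Sum \eqref{eq:upper} and \eqref{eq:lower} over $l$, use \eqref{eq:budget}, and let $Z\to\infty$:
\[
\sum_lc_l\le C\Bigl(\sum_i\lambda_i\Bigr)\sum_lc_l+C_\beta D .
\]
Since $D/\sum_lc_l$ is arbitrarily small, $\sum_i\lambda_i\ge1/C$.

To improve $1/C$ to $1$, define the iterates of $\beta$.
Put $\beta^{(1)}=\beta$, and let $\beta^{(t+1)}$ apply $\beta^{(t)}$ to $n$ consecutive blocks of $n^t$ arguments and then apply $\beta$ to the results.
The map $\beta^{(t)}$ is a mean with constants $\lambda_{i_1}\cdots\lambda_{i_t}$.
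As $C$ does not depend on the mean, $(\sum_i\lambda_i)^t\ge1/C$ for all~$t$.
Hence $\sum_i\lambda_i\ge1$.
\end{proof}

\begin{remark}
The average over $z$ is a finite form of the invariant-mean argument by which Lipschitz maps are linearized \cite[Chapter~7]{BL}.
The last step is the tensor power trick.
\end{remark}

\section{Means in dimension three and higher}\label{sec:space}

The embedding in the next lemma is a variant of the one in \cite{ANN}.
What we need in addition is the local description of $\theta_\varphi$.

\begin{lemma}\label{lem:wire}
Let $d\ge3$, let $(V,\rho)$ be a finite metric space with at least two points, and let $0<\eta\le1$.
There exist a finite set $A\subset\Omega$, measures $\mu_v$ $(v\in V)$ of equal mass on $A$, a number $M>0$, and points $P_e\in A$ at mutual distances at least $M$, indexed by the ordered pairs $e=(u,v)$ of distinct points of $V$, with the following properties.
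\begin{enumerate}
\item $\rho(u,v)\le J(\mu_u,\mu_v)\le2\rho(u,v)$ for all $u,v\in V$.
\item For every $1$-Lipschitz $f\colon V\to\rset$ there is $\varphi\colon A\to\rset$ such that
$\int\varphi\,d(\mu_v-\mu_u)=f(v)-f(u)$ for all $u,v$, and
\[
\theta_\varphi(x)\le\max\Bigl\{\eta,\frac{|f(u)-f(v)|}{\rho(u,v)}\Bigr\}\quad\text{if }|x-P_{(u,v)}|<M/5,
\]
while $\theta_\varphi(x)\le\eta$ if $|x-P_e|\ge M/5$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $V$ with $\{1,\dots,N\}$.
Choose $M$ so small that, after a translation, $\Omega$ contains the three-dimensional cube $[0,NM]^3$.
Choose $\sigma>0$ with $\sigma\diam V\le\eta\,G(M/10)$, and define $w_{uv}\le M/10$ by $G(w_{uv})=\sigma\rho(u,v)$.
Let $\Gamma_u$ be the union of the following segments:
\begin{align*}
&\text{the row }[M,NM]\times\{uM\}\times\{0\},\\
&\text{the column }\{uM\}\times[M,NM]\times\{M\},\\
&\text{the post }\{uM\}\times\{uM\}\times[0,M],\\
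&\text{the spurs }\{vM\}\times\{uM\}\times[0,M-w_{uv}],\quad v\ne u .
\end{align*}
This set is connected.
Put $P_{(u,v)}=(vM,uM,M)$.
This point lies on the column of $\Gamma_v$, at distance $w_{uv}$ from the tip of a spur of~$\Gamma_u$.

Suppose that $a\in\Gamma_u$, $a'\in\Gamma_v$, $u\ne v$, and $|a-a'|<M/10$.
Apart from its column, $\Gamma_u$ lies in the plane $x_2=uM$, and distinct columns are at least $M$ apart.
So exactly one of the two points, say $a'$, lies on its column.
Then $a$ must lie on the spur below $P=P_{(u,v)}$, and
\begin{equation}\label{eq:gap}
|a-a'|^2=|a-P|^2+|a'-P|^2\ge w_{uv}^2 .
\end{equation}

Let $A_v\subset\Gamma_v$ be the vertex set of a subdivision of mesh at most $h$.
We include all endpoints and branch points, and all the points~$P_{(u,v)}$.
Any two points of $A_v$ are joined by a chain of distinct points of $A_v$ whose total cost is at most $\operatorname{length}(\Gamma_v)\,G(h)/h$.
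By \eqref{eq:G} we can choose $h$ so that this is at most $\frac12\sigma\min_{u\ne u'}\rho(u,u')$ for every~$v$.
Put $A=\bigcup_vA_v$, choose $a_v\in A_v$, and set
\[
\mu_v=\sigma^{-1}\Bigl(\delta_{a_v}+\sum_{a\in A}\delta_a\Bigr).
\]
Send a flow of strength $\sigma^{-1}$ from $a_u$ to the tip of the spur below $P_{(u,v)}$, across the gap, and on to~$a_v$.
Lemma~\ref{lem:basic}(2) gives the upper bound in~(1).

For (2), let $\varphi=\sigma f(v)$ on $A_v$.
The identity for the integrals is immediate.
In the maximum defining $\theta_\varphi(x)$, a pair with $|x-a|+|x-a'|\ge M/10$ contributes at most $\sigma\diam V/G(M/10)\le\eta$.
Any other pair with a nonzero numerator is as in \eqref{eq:gap}.
It therefore contributes at most $|f(u)-f(v)|/\rho(u,v)$, and it forces $|x-P|<M/5$.
This proves~(2).

In particular $\theta_\varphi\le1$, so $|\varphi(a)-\varphi(a')|\le G(|a-a'|)$ on~$A$.
Taking $f=\rho(u,\cdot)$ gives the lower bound in~(1).
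\end{proof}

\begin{theorem}\label{thm:space}
Let $d\ge3$ and let $G$ satisfy \eqref{eq:G}.
A mean on $\cP$ with constants $\lambda_1,\dots,\lambda_n$ exists if and only if $\sum_i\lambda_i\ge1$.
\end{theorem}

\begin{proof}
If $\sum_i\lambda_i\ge1$, take the mixture with weights $\lambda_i/\sum_j\lambda_j$.

For the converse, let $\Lambda=\{1,\dots,k\}$.
Apply Lemma~\ref{lem:wire} to $V=\{0,\dots,Z\}^k$ with the $\ell_{q'}$ distance and $\eta=1/k$.
Let $\varphi_l$ correspond to the $l$th coordinate function.
Conditions (a) and (b) hold with $c_l=1$ and $C_0=2$.
A point of $\rset^d$ is within $M/5$ of at most one $P_{(u,v)}$, and
\[
\sum_l\frac{|u_l-v_l|^{q'}}{\|u-v\|_{q'}^{q'}}=1 .
\]
Hence $\sum_l\theta_{\varphi_l}^{q'}\le1+k\eta^{q'}\le2$, which is~(c).
Condition (d) holds with $D=2k^{1/q'}$.
Since $q'>1$, the ratio $D/\sum_lc_l=2k^{1/q'-1}$ tends to zero, and Lemma~\ref{lem:crit} applies.
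\end{proof}

\section{Means in the plane}\label{sec:plane}

In the plane, chains of atoms cannot pass over one another.
We use instead vertical chains standing over a Cantor set.
Each direction of drift will have a short horizontal route.
A random sum of all the directions will be cheaper to route vertically, because of cancellation.

\begin{theorem}\label{thm:plane}
Let $d=2$ and let $G$ satisfy \eqref{eq:G} with $q<2$.
A mean on $\cP$ with constants $\lambda_1,\dots,\lambda_n$ exists if and only if $\sum_i\lambda_i\ge1$.
\end{theorem}

\begin{proof}
Mixtures again give existence, so it remains to verify the hypothesis of Lemma~\ref{lem:crit}.
Fix a positive integer $T$ and put $k=\lfloor T^{q'}\rfloor$.
We work first in the rectangle $[0,1]\times[0,T]$, with coordinates $(s,y)$.

\emph{The directions of drift.}
For a word $w\in\{0,1\}^j$, $j\le k$, put
\[
s_w=3\sum_{i\le j}w_i4^{-i},\qquad I_w=[s_w,s_w+4^{-j}].
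\]
Longer words give nested intervals.
Distinct intervals of level $j$ are at distance at least $2\cdot4^{-j}$.

Let $\Lambda$ consist of the triples $l=(j,w,m)$ with $1\le j\le k$, $w\in\{0,1\}^{j-1}$ and $1\le m\le4^j$.
For such a triple put $y_l^+=mT4^{-j}$ and $y_l^-=(m-1)T4^{-j}$.
Define the signed measure
\[
\tau_l=2^{-k}\sum_{\omega}(-1)^{\omega_j}\bigl(\delta_{(s_\omega,y_l^+)}-\delta_{(s_\omega,y_l^-)}\bigr),
\]
where $\omega$ runs over the words of length $k$ that begin with~$w$.
Put $c_l=8^{-j}$.
There are $8^j/2$ triples of level $j$, so
\begin{equation}\label{eq:sumc}
\sum_lc_l=k/2 .
\end{equation}

Call the sum of strength times length over a system of horizontal and vertical segments its \emph{weighted length}.
The measure $\tau_l$ is the net inflow of two different such systems.

In the first, pair each $\omega$ with the word obtained by changing its $j$th letter.
Join the two corresponding points horizontally, at each of the heights $y_l^\pm$.
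Each segment has length $3\cdot4^{-j}$, and the total strength at each height is $2^{-j}$.
The weighted length is therefore~$6c_l$.

In the second, send strength $2^{-k}$ along each line $s=s_\omega$ between $y_l^-$ and $y_l^+$, upwards if $\omega_j=0$ and downwards otherwise.
Let $\epsilon=\xi-\xi'$, with $\xi,\xi'$ as in Definition~\ref{def:real}, and add these vertical flows with the coefficients~$\epsilon_l$.
At almost every height, each line $s=s_\omega$ is used by exactly one $l$ of each level.
The net flow there is $2^{-k}$ times a sum of $k$ independent centered variables bounded by~$1$.
There are $2^k$ lines, each of length~$T$.
Hence $\sum_l\epsilon_l\tau_l$ is the net inflow of a system whose expected weighted length is at most
\begin{equation}\label{eq:D}
D=T\sqrt k .
\end{equation}

\emph{The test functions.}
For a word $w$ of length $j$, choose a smooth function $u_w\colon\rset\to[0,1]$ with $|u_w'|\le4^{j+1}$ such that
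\[
u_w(s)=1\ \text{ if }\dist(s,I_w)\le4^{-j}/2,\qquad u_w(s)=0\ \text{ if }\dist(s,I_w)\ge4^{-j}.
\]
Choose a smooth $v\colon\rset\to[0,1]$ with $v(0)=1$, $v=0$ outside $(-1,1)$, and $|v'|\le2$.
For $l=(j,w,m)$ put
\[
\psi_l(s,y)=4^{-j}\,u_{w0}(s)\,v\Bigl(\frac{y-y_l^+}{T4^{-j}}\Bigr).
\]
Among the atoms of $\tau_l$, this function is nonzero only at those of height $y_l^+$ above~$I_{w0}$.
Thus $\int\psi_l\,d\tau_l=4^{-j}2^{-j}=c_l$.

We have $|\partial_s\psi_l|\le4$ and $|\partial_y\psi_l|\le2/T$.
At any point, at most two functions of each level have nonzero gradient.
Moreover, at most one level has a nonzero $s$-derivative there.
Indeed, if $u_{w0}'(s)\ne0$ at level $j$, then $s$ is at distance more than $4^{-j}/2$ from every interval of level~$j$.
All functions of finer levels then vanish near~$s$.
Since $k\le T^{q'}$, it follows that
\begin{equation}\label{eq:grad}
\sum_l|\nabla\psi_l|^{q'}\le2\cdot6^{q'}+2k(2/T)^{q'}\le4\cdot6^{q'}.
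\end{equation}

\emph{Discretization.}
After a translation of $\Omega$, the dilation by some $\alpha>0$ takes the rectangle into~$\Omega$.
For a large integer $N$ put
\[
\varepsilon=4^{-k}/N,\qquad h=\alpha\varepsilon,\qquad\sigma=G(h)/\varepsilon .
\]
By \eqref{eq:G}, $\sigma\to0$ as $N\to\infty$.
Let $A$ be the image under the dilation of all points of $\varepsilon\zset^2$ in the rectangle, and regard the $\tau_l$ as measures on~$A$.
Given $Z$, define
\[
\mu_x=\sigma^{-1}\Bigl(H\sum_{a\in A}\delta_a+\sum_lx_l\tau_l\Bigr),\qquad\varphi_l(a)=\sigma\psi_l(a/\alpha).
\]
These measures have equal mass, and (b) holds.

Decompose the two systems above into lattice steps and multiply them by~$\sigma^{-1}$.
The cost of each resulting flow is at most its weighted length, since $\sigma^{-1}G(h)=\varepsilon$.
Take $H$ so large that every $\mu_x$ is positive and all these flows satisfy the conditions of Lemma~\ref{lem:basic}(2).
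This gives (a) with constant $6$, and (d) with $D$ from~\eqref{eq:D}.

For (c), choose $\varrho>0$ such that every $\nabla\psi_l$ varies by at most $1/|\Lambda|$ over distances $\varrho/\alpha$.
Let $x\in\rset^2$ and $a\ne a'\in A$.
If $|x-a|+|x-a'|<\varrho$, then
\begin{align*}
|\varphi_l(a)-\varphi_l(a')|
&\le\frac{G(h)}h\,|a-a'|\Bigl(|\nabla\psi_l(x/\alpha)|+\frac1{|\Lambda|}\Bigr)\\
&\le G(|a-a'|)\Bigl(|\nabla\psi_l(x/\alpha)|+\frac1{|\Lambda|}\Bigr),
\end{align*}
because $|a-a'|\ge h$.
Any other pair contributes at most $\sigma/G(\varrho)$ to $\theta_{\varphi_l}(x)$, and this is less than $1/|\Lambda|$ for large~$N$.
Therefore $\theta_{\varphi_l}(x)\le|\nabla\psi_l(x/\alpha)|+1/|\Lambda|$.
By \eqref{eq:grad}, condition (c) holds with a constant depending only on~$q$.

Finally, \eqref{eq:sumc} and \eqref{eq:D} give $D/\sum_lc_l=2T/\sqrt k$.
This is of order $T^{1-q'/2}$, and it tends to zero as $T\to\infty$ because $q'>2$.
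\end{proof}

\begin{remark}
At $q=2$ the last ratio stays bounded away from zero.
This is the only place where $q<2$ is used.
\end{remark}

\begin{remark}
A Lipschitz mean defined only on a dense subset of $\cP_p$ extends to $\cP_p$ with the same constants, by completeness.
So in the cases where \eqref{eq:main} is proved, it also holds for means defined only on measures with smooth densities.
\end{remark}

Following \cite{MN13}, a \emph{barycenter map} on $\cP_p$ assigns an element $b(P)\in\cP_p$ to every finitely supported distribution $P$ on $\cP_p$, with $b(\delta_\mu)=\mu$.
For $1\le s<\infty$, let $\cW_s$ be the $s$-Wasserstein distance between such distributions, with ground metric~$W_p$.
On the line, the quantile average is $1$-Lipschitz for every~$\cW_s$.

\begin{corollary}\label{cor}
Let $d\ge3$ and $1<p<\infty$, or let $d=2$ and $1<p<2$.

\textup{(1)} A barycenter map on $\cP_p$ that is Lipschitz for $\cW_s$ exists if and only if $s\ge p$.

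\textup{(2)} There is no convex subset $Q$ of a normed space admitting Lipschitz maps $\iota\colon\cP_p\to Q$ and $R\colon Q\to\cP_p$ with $R\circ\iota=\mathrm{id}$.
\end{corollary}

\begin{proof}
(1) By convexity of $J$, the mixture is $1$-Lipschitz for $\cW_p$, and hence for $\cW_s$ with $s\ge p$.
If $b$ is $L$-Lipschitz for $\cW_s$, then $b(\frac1n\sum_i\delta_{\mu_i})$ is a mean with $L_i\le Ln^{-1/s}$.
By \eqref{eq:main}, $L^pn^{1-p/s}\ge1$ for all $n$, so $s\ge p$.

(2) Otherwise $P\mapsto R(\int\iota\,dP)$ would be a barycenter map that is Lipschitz for~$\cW_1$.
\end{proof}

\section{The law of large numbers for an arbitrary mean}\label{sec:lln}

For a distribution $P$ on $\cP_p$, let $\mu,\mu'$ be independent with law~$P$.
Let $S,S'$ be independent i.i.d.\ samples of size $n$ from~$P$.
For the quantile average on the line,
\[
\ave W_2^2\bigl(\beta(S),\beta(S')\bigr)=\frac1n\ave W_2^2(\mu,\mu').
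\]
In any dimension, the corresponding inequality with $1$ in place of $1/n$ holds for the mixture, and for the mean that returns its first argument.

\begin{theorem}\label{thm:lln}
Let $d\ge3$ and $1<p<\infty$.
For every mean $\beta\colon\cP_p^n\to\cP_p$ and every $0<\kappa<1$, there is a finitely supported distribution $P$ on $\cP_p$ such that
\[
\ave W_p^p\bigl(\beta(S),\beta(S')\bigr)>\kappa\ave W_p^p(\mu,\mu').
\]
\end{theorem}

\begin{proof}
Suppose that the opposite inequality holds for all finitely supported~$P$.
For random measures write $\|X,Y\|=(\ave W_p^p(X,Y))^{1/p}$, and put $\Delta(P)=\|\mu,\mu'\|$.

First take $P=\frac1n\sum_i\delta_{\mu_i}$.
With probability at least $n^{-2n}$ we have $S=(\mu_1,\dots,\mu_n)$ and $S'=(\mu_1,\dots,\mu_1)$.
Hence
\[
W_p^p\bigl(\beta(\mu_1,\dots,\mu_n),\mu_1\bigr)\le n^{2n}\max_{i,j}W_p^p(\mu_i,\mu_j).
\]
Consequently $\|\beta(S),S_1\|\le n^{(2n+2)/p}\Delta(P)$ for every finitely supported $P$, where $S_1$ is the first observation.

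Now apply the iterate $\beta^{(t)}$ from Section~\ref{sec:crit} to samples of size $N=n^t$.
Each stage multiplies $\Delta$ by at most $\kappa^{1/p}$.
Summing a geometric series, we obtain
\begin{equation}\label{eq:iter}
\|\beta^{(t)}(S),\beta^{(t)}(S')\|\le\varepsilon\Delta(P),\qquad
\|\beta^{(t)}(S),S_1\|\le C_*\Delta(P),
\end{equation}
where $\varepsilon=\kappa^{t/p}$ and $C_*$ does not depend on $t$ or~$P$.
Put $C_1=2C_*+4$.
Choose an integer $m$ with $m^{1/p}>2C_1+1$, and then $t$ with $8m\varepsilon\le1$.

Apply Lemma~\ref{lem:wire}(1) to the torus $V=(\zset/2m\zset)^k$ with the maximum metric; $k$ will be chosen last.
For $z\in V$, let $P_z$ be the law of $\mu_{z+\xi^1}$, where $\xi^1$ is uniform on $\{0,1\}^k$.
Then $\Delta(P_z)\le2$.
Let $\xi$ be an $N\times k$ matrix of independent fair bits and put
\[
Y_z=\beta^{(t)}(\mu_{z+\xi^1},\dots,\mu_{z+\xi^N}).
\]
By \eqref{eq:iter}, some value $\nu_z$ of $Y_z$ satisfies $\|Y_z,\nu_z\|\le2\varepsilon$.
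Passing through $Y_z$ and its first argument, we also get $W_p(\nu_z,\mu_z)\le C_1$.

For $b\in\{0,1\}$, let $E_{l,b}$ be the event that the $l$th column of $\xi$ is constant and equal to~$b$.
Put $F_b=2^Nk^{-1}\sum_l1_{E_{l,b}}$.
By the scalar law of large numbers and bounded convergence, $\|F_b\|_{L^{p'}}\le2$ for large $k$, where $p'=p/(p-1)$.
H\"older's inequality then gives
\[
\frac1k\sum_l\ave\bigl[W_p(Y_z,\nu_z)\bigm|E_{l,b}\bigr]=\ave\bigl[W_p(Y_z,\nu_z)F_b\bigr]\le4\varepsilon .
\]
The law of $Y_z$ given $E_{l,1}$ is the law of $Y_{z+e_l}$ given~$E_{l,0}$.
So the average of $W_p(\nu_z,\nu_{z+e_l})$ over $z$ and $l$ is at most~$8\varepsilon$.
By the triangle inequality, the average of $W_p(\nu_z,\nu_{z+me_l})$ is at most $8m\varepsilon\le1$.
But each of these distances is at least $m^{1/p}-2C_1>1$, a contradiction.
\end{proof}

\begin{remark}
The distribution $P$ depends on $n$, so there is no conflict with the consistency theorems of \cite{LL,K}.
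Theorem~\ref{thm:lln} excludes a sample size that depends only on the desired relative accuracy.
Its proof uses only the embedding of \cite{ANN}.
The comparison of long and short steps on a torus comes from the theory of metric cotype \cite{MN08}.
\end{remark}

\section{Dependence on the weights}\label{sec:interp}

A weighted mean of two measures is a path between them.
On the line, linear interpolation of quantile functions satisfies the conditions below with $L=1$.

\begin{theorem}\label{thm:interp}
Let $d\ge3$ and $1<p<\infty$.
For no $L<\infty$ is there a map $\gamma\colon\cP_p\times\cP_p\times[0,1]\to\cP_p$ with $\gamma(\mu,\nu,0)=\mu$ and $\gamma(\mu,\nu,1)=\nu$ such that, for all values of the arguments,
\begin{align*}
W_p\bigl(\gamma(\mu,\nu,s),\gamma(\mu,\nu,t)\bigr)&\le L|s-t|\,W_p(\mu,\nu),\\
W_p\bigl(\gamma(\mu,\nu,t),\gamma(\mu,\nu',t)\bigr)&\le L\,W_p(\nu,\nu').
\end{align*}
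\end{theorem}

\begin{proof}
Suppose that $\gamma$ exists.
Take a large integer $R$ and put $k=2R^2$.
Let $V$ consist of the cube $\{0,1\}^k$ and one further point~$o$.
On the cube let $\rho=\min\{d_H,R\}$, where $d_H$ is the Hamming distance, and put $\rho(o,x)=R$.

Apply Lemma~\ref{lem:wire} with $\eta=1/R$.
For $x$ in the cube, let $\varphi_x$ correspond to $f_x=R-\rho(x,\cdot)$, and write $\theta_x=\theta_{\varphi_x}$.
Then $\int\varphi_x\,d(\mu_x-\mu_o)=R$.
Divide the path from $\mu_o$ to $\mu_x$ at the times $i/T$ and apply \eqref{eq:test} to each piece:
\[
R\le2CL^pT^{1-p}R+C\sum_{i<T}\int\theta_x^{p'}r^p\,d\gamma(\mu_o,\mu_x,i/T).
\]
Fix $T$, independently of $R$, so that the first term on the right is at most~$R/2$.
Then, for some $i$, the measures $\nu_x=\gamma(\mu_o,\mu_x,i/T)$ satisfy
\begin{equation}\label{eq:need}
2^{-k}\sum_x\int\theta_x^{p'}r^p\,d\nu_x\ge cR,
\end{equation}
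with $c>0$ independent of~$R$.
We show that the left-hand side is in fact bounded.

For each pair $e$ define
\[
w_e(y)=\min\bigl\{r(y),(M/2-|y-P_e|)_+\bigr\},\qquad u_e(x)=\Bigl(\int w_e^p\,d\nu_x\Bigr)^{1/p}.
\]
The functions $w_e$ are $1$-Lipschitz, and at most one of them is nonzero at any point.
By \eqref{eq:supply},
\begin{equation}\label{eq:total}
\sum_eu_e(x)^p\le\int r^p\,d\nu_x\le2L^pR .
\end{equation}
For neighbors $x\sim x'$ in the cube, Minkowski's inequality under an optimal plan gives
\begin{equation}\label{eq:dir}
\sum_e|u_e(x)-u_e(x')|^p\le2W_p^p(\nu_x,\nu_{x'})\le4L^p .
\end{equation}

Let $E_x$ be the set of pairs $e$ having an endpoint $v$ in the cube with $d_H(x,v)<R$.
For all other pairs, $f_x$ vanishes at both endpoints.
Since $P_e\in A$, we have $w_e=r$ within distance $M/5$ of~$P_e$.
Lemma~\ref{lem:wire}(2) and \eqref{eq:total} therefore give
\begin{equation}\label{eq:loc}
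\int\theta_x^{p'}r^p\,d\nu_x\le2L^pR\,\eta^{p'}+\sum_{e\in E_x}u_e(x)^p .
\end{equation}

For any $v$ in the cube and any function $u\ge0$ on the cube,
\begin{equation}\label{eq:exp}
\sum_{x:\,d_H(x,v)<R}u(x)^p\le\frac{2^p}{k-R}\Bigl(R\sum_xu(x)^p+\sum_x\sum_{x'\sim x}|u(x)-u(x')|^p\Bigr).
\end{equation}
Indeed, each $x$ on the left has more than $k-R$ neighbors $x'$ that are farther from~$v$.
Average the inequality $u(x)^p\le2^p\bigl(u(x')^p+|u(x)-u(x')|^p\bigr)$ over them, and note that each $x'$ arises from at most $R$ points~$x$.

Apply \eqref{eq:exp} to $u_e$ and to each endpoint of $e$ that lies in the cube, and sum over~$e$.
By \eqref{eq:total} and \eqref{eq:dir},
\[
2^{-k}\sum_x\sum_{e\in E_x}u_e(x)^p\le2^{p+1}L^p\,\frac{2R^2+4k}{k-R}\le10\cdot2^{p+1}L^p .
\]
Together with \eqref{eq:loc}, this bounds the left-hand side of \eqref{eq:need} independently of $R$, which is a contradiction for large~$R$.
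\end{proof}

\begin{remark}
Inequality \eqref{eq:exp} expresses the expansion of small balls in a cube of high dimension.
The same phenomenon underlies Nowak's examples of metric spaces without property~A \cite{No}.
We do not know whether Theorems~\ref{thm:lln} and~\ref{thm:interp} hold in the plane.
\end{remark}

\appendix

\section*{Appendix: Proof of the lemma on test functions}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We use Whitney's partition of unity \cite[Chapter~VI, \S\S1--2]{St}.
It provides a locally finite family of smooth functions $\chi_Q\ge0$ on $\rset^d\setminus A$ with sum $1$, and points $a_Q\in A$, such that
\[
|z-a_Q|\le C\,r(z)\quad(z\in\operatorname{supp}\chi_Q),\qquad\sum_Q|\nabla\chi_Q(z)|\le C/r(z),
\]
where $C$ depends only on~$d$.
Define $\bar\varphi=\varphi$ on $A$ and $\bar\varphi=\sum_Q\varphi(a_Q)\chi_Q$ elsewhere.
This function is bounded and Borel.
From now on $C$ may also depend on $q$ and~$K$.

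Fix $x\ne y$.
Write $t=|x-y|$, $r=r(x)$, $s=r+t$ and $\theta=\theta_\varphi(x)$, and let $a\in A$ be a point nearest to~$x$.
For $z$ on the segment $[x,y]$ we have $r(z)\le s$.
Every point $a'\in A$ used in the definition of $\bar\varphi(z)$ therefore satisfies $|x-a|+|x-a'|\le Cs$.
By \eqref{eq:G},
\begin{equation}\label{eq:osc}
|\varphi(a')-\varphi(a)|\le C\theta\,G(s).
\end{equation}

Suppose first that $t\ge r/2$, so that $s\le3t$.
The values $\bar\varphi(x)$ and $\bar\varphi(y)$ are convex combinations of such values $\varphi(a')$.
Since $\theta\le1$, inequality \eqref{eq:osc} gives $|\bar\varphi(y)-\bar\varphi(x)|\le CG(t)$.

Suppose now that $t<r/2$.
Then $r(z)\ge r/2$ on the segment and $s\le2r$, so
\[
|\nabla\bar\varphi(z)|=\Bigl|\sum_Q\bigl(\varphi(a_Q)-\varphi(a)\bigr)\nabla\chi_Q(z)\Bigr|\le C\theta\,G(r)/r .
\]
By Young's inequality and \eqref{eq:G},
\[
|\bar\varphi(y)-\bar\varphi(x)|\le CG(r)\,\theta\,\frac tr
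\le CG(r)\Bigl(\theta^{q'}+\Bigl(\frac tr\Bigr)^q\Bigr)
\le C\theta^{q'}G(r)+CKG(t).
\]

In both cases
\[
|\bar\varphi(y)-\bar\varphi(x)|\le CG(|x-y|)+C\theta_\varphi(x)^{q'}G(r(x)).
\]
Integrating against a plan with marginals $\nu$ and $\nu'$, and taking the infimum over plans, gives~\eqref{eq:test}.
\end{proof}

\end{document}
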